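# Prediction Markets With Additive Budgets: What Memoryless Mechanisms Can Reveal

Claude

*Autonomous unpublished manuscript*

A prediction market is *budget additive* if two like-minded agents trading in turn achieve exactly what one agent holding both budgets would. We ask how much such a market can learn from a constrained agent when the designer is free to choose the payments, the price updates and the collateral. We consider mechanisms with at least two non-redundant securities, interior prices and beliefs, and no state other than the price. They must be continuous, solvent and truthful even for agents with several identities, and they must strictly reward a rich agent for moving the price to her belief. We assume no cost function, path independence or differentiability. In this class, no budget additive mechanism lets a constrained trade identify the agent's belief. The trade can identify the *direction* of the belief, and we find all mechanisms for which it does. They move the price straight toward the belief and charge collateral in proportion to Euclidean, spherical or hyperbolic distance. They exist for every set of securities.

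We then turn to agents who know only a compact convex set of possible beliefs and maximize their worst case profit. In the same class, budgets are additive for all such agents if and only if the market is quadratic and collateral is proportional to the associated Euclidean distance.

## 1. INTRODUCTION

Suppose that a prediction market is forecasting which of three cities will host a tournament, and that many people with little money believe the prices are wrong. The organizer would like two things. Their small stakes should add up, so that together they correct the prices as well as one wealthy agent would. Each trade should also tell onlookers something definite about what the trader believes.

Both goals have been studied for automated market makers under the *natural budget constraint*, which allows any trade whose worst case loss is within the budget. [Fortnow and Sami 2012] showed that with three or more outcomes, no smooth quasiconcave scoring rule always leads a constrained agent straight toward her belief. They also showed that an open set of beliefs can produce a single trade. They repaired both defects with a *scaled scoring mechanism*, which departs from the market scoring rule.

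[Devanur et al. n.d.] introduced budget additivity, and also considered agents whose beliefs are convex sets. Their sufficient condition for additivity, developed in [Devanur et al. 2015], covers the logarithmic market scoring rule (LMSR) on a complete market. Additivity fails for other simple markets.

These results leave open whether the two goals really conflict, or whether the market maker and the collateral rule were just badly matched. We settle this for mechanisms whose only state is the price. Our results hold under Assumptions 1–3 below (solvency, expressiveness and Sybil-proof truthfulness), for continuous mechanisms with interior prices and beliefs in dimension at least two.

— Every budget additive mechanism is a cost function based market, without fees, together with a rule that limits trades. A constrained agent gets the same price and contract as every agent whose belief lies between hers and the new price. Full revelation is therefore incompatible with additivity (Section 3).

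— For a budget additive mechanism, three properties are equivalent: trades reveal the direction of the belief; prices move straight toward the belief; the mechanism is a Euclidean, spherical or hyperbolic *geodesic market* (Theorem 4.5). Geodesic markets exist for all securities. LMSR is not one of them under any collateral rule.

— A budget additive mechanism remains additive for all compact convex belief sets if and only if it is a quadratic market with Euclidean collateral (Theorem 5.1). This result assumes neither revelation nor straight movement.

The simplest new design takes one sentence to describe. Run the spherical scoring rule, and let an agent who deposits $B$ turn the price vector through an angle of at most $B$.

**Other related work**

Market scoring rules are due to [Hanson 2003]. The axiomatic derivations of cost functions in [Abernethy et al. 2011; Frongillo and Waggoner 2018] assume path independence, whereas we derive it.

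[Friedman 1983] observed that the expected quadratic and spherical scores decrease with a metric distance between belief and report; see also [Nau 1985]. That observation underlies our construction. [Selten 1998] characterized the quadratic rule by a symmetry axiom, while our characterization comes from budgets.

Our three geometries are those of Beltrami's theorem on Riemannian metrics with straight geodesics. We cannot apply that theorem, since we are given no Riemannian metric. The proofs borrow three classical ideas: the fixed point argument of [Vlasov 1961] for nearest point maps, the recognition of ellipses by their reflections, and the recognition of conics by their tangents, as in [Segre 1955].

## 2. PRELIMINARIES

Let $\Omega$ be a finite set of outcomes, let $\phi:\Omega\to\mathbb R^n$ give the payoffs of $n$ securities, and let $\mathcal M=\operatorname{conv}\phi(\Omega)$. After removing redundant securities, $\mathcal M$ has a non-empty interior $P$. **Throughout, $n\ge2$, and prices and beliefs lie in $P$.** A complete market on $k$ outcomes has $n=k-1$.

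A *contract* is an affine function on $\mathbb R^n$. Its value at $\phi(\omega)$ is the net payoff in outcome $\omega$, so its value at $\mu$ is the expected payoff under the belief $\mu$.

An agent who arrives at price $p$ deposits a budget $B\ge0$ and reports a belief $\mu$. The mechanism moves the price to $T_B(p,\mu)\in P$ and gives her a contract $u_B(p,\mu)$. By a *mechanism* we always mean a pair $(T,u)$ that is continuous in $(p,\mu,B)$ and satisfies the following.

ASSUMPTION 1 (SOLVENCY). *$u_B(p,\mu)\ge -B$ on $\mathcal M$.*

ASSUMPTION 2 (EXPRESSIVENESS). *A zero budget leaves the price unchanged. Reporting the current price leaves it unchanged and yields the zero contract. There is a continuous function $\beta:P\times P\to[0,\infty)$ such that $T_B(p,\mu)=\mu$ exactly when $B\ge\beta(p,\mu)$. For such $B$, an agent with belief $\mu$ strictly prefers the truthful report to any report leading to another price.*

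ASSUMPTION 3 (SYBIL-PROOF TRUTHFULNESS). *Starting from $p$, no finite sequence of consecutive reports with total budget at most $B$ has a higher expected payoff under $\mu$ than $u_B(p,\mu)$.*

We call $\beta$ the *margin*. It vanishes only on the diagonal. We study three properties.

— A mechanism is *budget additive* if, whenever $x=T_B(p,\mu)$,
$$T_{B+B'}(p,\mu)=T_{B'}(x,\mu),\qquad u_{B+B'}(p,\mu)=u_B(p,\mu)+u_{B'}(x,\mu).$$

— It is *straight* if $T_B(p,\mu)$ always lies on the segment $[p,\mu]$.

— It *reveals directions* if, for all $p,x$ and $B>0$, the beliefs $\mu\ne x$ with $T_B(p,\mu)=x$ lie on a single ray from $x$.

For a strictly convex $C^1$ function $G:P\to\mathbb R$, write
$$q(x)=\nabla G(x),\qquad s_x(\mu)=G(x)+q(x)\cdot(\mu-x),\qquad D(\mu,x)=G(\mu)-s_x(\mu).$$
Thus $D$ is the Bregman divergence, with the belief as its first argument. In the market with cost function $G^*$, moving the price from $p$ to $x$ yields the contract $s_x-s_p$. Its expected payoff is $D(\mu,p)-D(\mu,x)$. Adding an affine function to $G$ changes neither the contracts nor $D$.

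The map $q$ is continuous and injective, so it is a homeomorphism onto an open set. Direct calculation gives
$$D(\mu,y)-D(\mu,x)=D(x,y)+\big(q(y)-q(x)\big)\cdot(x-\mu),\tag{1}$$
$$D(x,y)+D(y,x)=\big(q(y)-q(x)\big)\cdot(y-x).\tag{2}$$
In particular, $D(\mu,\cdot)$ is strictly increasing along rays from $\mu$.

*Example 2.1.* LMSR on a complete market, with the natural budget constraint, is a mechanism with margin $\beta(p,x)=\max_\omega\ln(p_\omega/x_\omega)$. It is budget additive [Devanur et al. 2015], but it does not reveal directions [Fortnow and Sami 2012].

*Example 2.2 (Geodesic markets).* Let $\Lambda:\mathbb R^n\to\mathbb R\times\mathbb R^n$ be an injective affine map whose image misses the origin. Write $a=(a_0,a_1)=\Lambda p$ and $b=\Lambda x$. Put $\langle a,b\rangle=a_0b_0-a_1\cdot b_1$ and $\langle a\rangle=\sqrt{\langle a,a\rangle}$. There are three types.

| Type | Required for all $p\in\mathcal M$ | $G(p)$ | Distance $d(p,x)$ | $D(p,x)$ |
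|---|---|---|---|---|
| Euclidean | $a_0>0$ | $\lVert a_1\rVert^2/(2a_0)$ | $\lVert a_1/a_0-b_1/b_0\rVert$ | $a_0d^2/2$ |
| Spherical | nothing | $\lVert a\rVert$ | angle between $a$ and $b$ | $\lVert a\rVert(1-\cos d)$ |
| Hyperbolic | $a_0>\lVert a_1\rVert$ | $-\langle a\rangle$ | $\operatorname{arcosh}\frac{\langle a,b\rangle}{\langle a\rangle\langle b\rangle}$ | $\langle a\rangle(\cosh d-1)$ |

These are the projective models of the three classical geometries. In each, $d$ is a metric that is additive along segments.

The *geodesic market* with rate $c>0$ moves the price to the point $x\in[p,\mu]$ with $d(p,x)=\min\{B/c,\ d(p,\mu)\}$, and issues the contract $s_x-s_p$. We call it *quadratic* if it is Euclidean with $a_0\equiv1$.

LEMMA 2.3. *A geodesic market is solvent for all sufficiently large $c$. Whenever it is solvent, it is a straight, budget additive mechanism with margin $cd$.*

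PROOF. On $\mathcal M$, the map $x\mapsto s_x$ is Lipschitz, and $d(p,x)$ is at least a constant times $\|p-x\|$. This gives solvency for large $c$.

By the triangle inequality, reports with total budget at most $B$ end at a price $y$ with $d(p,y)\le B/c$. Their contracts sum to $s_y-s_p$. Among these prices, $T_B(p,\mu)$ minimizes $d(\mu,\cdot)$, and hence $D(\mu,\cdot)$. This proves Assumption 3. The other properties follow from the definition and the additivity of $d$ along segments. □

For $G(p)=\|p\|^2/2$, the rate $c=\operatorname{diam}\mathcal M$ suffices. For the spherical scoring rule on a complete market, $c=1$ suffices, because no coordinate of a unit vector changes by more than the angle through which the vector turns.

## 3. BUDGET CONSTRAINTS

A mechanism could charge fees, or use a different scoring rule at each price. We first show that additivity leaves no room for either.

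THEOREM 3.1. *For every budget additive mechanism there is a strictly convex $C^1$ function $G$ on $P$ such that $u_B(p,\mu)=s_x-s_p$, where $x=T_B(p,\mu)$.*

PROOF. By additivity and Assumption 2, the contract $u_B(p,\mu)$ is the same for all $B\ge\beta(p,\mu)$. Call it $U(p,\mu)$. It is continuous in $(p,\mu)$. Let $g_p(\mu)=U(p,\mu)(\mu)$. Then $g_p(p)=0$, and $g_p(\mu)>0$ for $\mu\ne p$, since reporting $p$ is strictly worse than the truth.

Apply Assumption 3 to an arbitrary report $\nu$ followed by a truthful report with a large budget. This gives
$$u_B(p,\nu)\le g_p-g_x\quad\text{on }P,\qquad\text{where }x=T_B(p,\nu).\tag{3}$$
In particular,
$$U(p,x)\le g_p-g_x\le-U(x,p).\tag{4}$$

We claim that $g_p-g_z$ is affine for all $p,z$. Let $v=z-p$ and $p_i=p+iv/m$. For $0\le i<m$, put
$$U_i=U(p_i,p_{i+1}),\qquad R_i=-U_i-U(p_{i+1},p_i),\qquad a_i=\nabla U_i\cdot v.$$
By Eq. (4), $R_i\ge0$ on $P$. Since $U(p_{i+1},p_i)(p_i)\ge0$ and $U_i(p_{i+1})\ge0$,
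$$0\le R_i(p_i)\le U_i(p_{i+1})-U_i(p_i)=a_i/m.$$
Choose $\varepsilon>0$ with $z'=z+\varepsilon v\in P$. Then $U_i(z')\ge\varepsilon a_i$, while Eq. (4) gives $\sum_iU_i(z')\le g_p(z')$. Hence
$$\sum_iR_i(p_i)\le \frac{g_p(z')}{\varepsilon m}.$$

Fix $\mu\in P$. There is an $\eta>0$ with $y+\eta(y-\mu)\in P$ for all $y\in[p,z]$. Evaluating the non-negative affine function $R_i$ at this point, with $y=p_i$, gives $R_i(\mu)\le(1+1/\eta)R_i(p_i)$. Therefore, as $m\to\infty$,
$$0\le g_p(\mu)-g_z(\mu)-\sum_iU_i(\mu)\le\sum_iR_i(\mu)\longrightarrow0.$$
A pointwise limit of affine functions is affine, which proves the claim.

Fix $o\in P$, and set $G=g_o$ and $s_x=g_o-g_x$. The affine function $s_x$ lies below $G$ and touches it only at $x$. So $G$ is strictly convex.

By Eq. (3), $u_B(p,\mu)\le s_x-s_p$ on $P$ for $x=T_B(p,\mu)$. Additivity gives $u_B(p,\mu)=U(p,\mu)-U(x,\mu)$, so equality holds at the interior point $\mu$. The two affine functions are thus equal.

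Finally, $s_x=s_o+U(o,x)$ is continuous in $x$. A convex function with a continuous selection of subgradients is $C^1$. □

From now on, the mechanism is budget additive and $G$ is as in Theorem 3.1. Its *budget sets* are $\mathcal B(p,B)=\{x:\beta(p,x)\le B\}$.

LEMMA 3.2. *Let $x=T_B(p,\mu)$.*

(a) *The margin satisfies the triangle inequality.*

(b) *The price $x$ is the unique minimizer of $D(\mu,\cdot)$ on $\mathcal B(p,B)$.*

(c) *$T_B(p,\mu')=x$ for all $\mu'\in[x,\mu]$.*

(d) *If $B\le\beta(p,\mu)$, then $\beta(p,x)=B$ and $\beta(x,\mu)=\beta(p,\mu)-B$.*

(e) *$D\le\beta$. If $p_k\to p\in P$ and $\beta(p_k,x_k)\to0$, then $x_k\to p$.*

PROOF. Suppose that reports with total budget $B$ move the price from $p$ to $z$. They earn $D(z,p)$ under the belief $z$. The truthful report earns $D(z,p)-D(z,T_B(p,z))$, so Assumption 3 forces $T_B(p,z)=z$. This proves (a). It also shows that $\mathcal B(p,B)$ is the range of $T_B(p,\cdot)$, so truthfulness makes $x$ a minimizer in (b).

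Let $y$ be any minimizer, and let $\mu'=(1-t)y+t\mu$ with $0\le t<1$. Up to a constant,
$$D(\mu',\cdot)=(1-t)D(y,\cdot)+tD(\mu,\cdot).$$
Its only minimizer on the budget set is $y$, so $T_B(p,\mu')=y$. Letting $t\to1$ gives $y=x$. This proves (b) and (c).

In (d), the second equality follows from additivity and the definition of $\beta$. The first then follows from (a) and (b).

For (e), evaluate the solvency condition at $p$ to get $D\le\beta$. The last statement holds because $D(p_k,\cdot)$ increases along rays from $p_k$ and, for large $k$, is bounded away from zero on any fixed small sphere about $p$. □

By (c), an agent with $B<\beta(p,\mu)$ shares both her price and her contract with a whole segment of beliefs. So no budget additive mechanism lets her trade identify her belief.

## 4. BUDGET ADDITIVITY AND REVELATION

We now determine when the trade identifies the direction of the belief.

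### 4.1. Optimality conditions

The first lemma says that revelation rules out corners in the budget sets.

LEMMA 4.1. *Suppose that the mechanism reveals directions. Let $y=T_B(p,\mu)\ne\mu$ with $B>0$, and let $w\cdot(y-\mu)>0$. If $q(z_k)=q(y)+t_kw+o(t_k)$ with $t_k\downarrow0$, then $z_k\in\mathcal B(p,B)$ for all large $k$.*

PROOF. Write $T=T_B(p,\cdot)$. If the claim fails, pass to a subsequence with no $z_k$ in the range of $T$. Fix $r>0$ such that the closed ball of radius $2r$ about $y$ lies in $P$. For large $k$, the map
$$\nu\mapsto z_k+r\,\frac{z_k-T(\nu)}{\|z_k-T(\nu)\|}$$
sends the closed ball of radius $r$ about $z_k$ continuously into itself. By Brouwer's theorem it has a fixed point $\nu_k$.

Put $y_k=T(\nu_k)$. Then $z_k\in[y_k,\nu_k]$, so Lemma 3.2(c) gives $y_k=T(z_k)\to T(y)=y$. Along a subsequence, $\nu_k\to\nu$, where $T(\nu)=y$ and $\|\nu-y\|=r$. Since directions are revealed, $w\cdot(y-\nu)>0$. Eq. (1) now gives $D(\nu_k,z_k)>D(\nu_k,y)$ for large $k$.

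However, monotonicity along rays and the optimality of $y_k$ give $D(\nu_k,z_k)\le D(\nu_k,y_k)\le D(\nu_k,y)$, a contradiction. □

LEMMA 4.2. *If the mechanism reveals directions, then it is straight.*

PROOF. Let $0<B_1<B_2\le\beta(p,\mu)$, and put $y=T_{B_1}(p,\mu)$ and $x=T_{B_2}(p,\mu)$. By Lemma 3.2(d) and additivity, $\beta(p,x)=B_2$ and $\beta(y,x)=B_2-B_1$.

Suppose that $x-y$ is not a positive multiple of $\mu-y$. We will find a cheaper route from $p$ to $x$. Choose $w$ with
$$w\cdot(y-\mu)>0>w\cdot(y-x),$$
and define $z(t)$ by $q(z(t))=q(y)+tw$. Restrict $t$ to an interval $[0,t_0]$ on which $z(t)$ is defined and $w\cdot(z(t)-x)<0$.

We first show that $\beta(z(t),x)$ is non-increasing. Fix $t>0$ and let $z=z(t)$. For small $B>0$, the map $p'\mapsto z+p'-T_B(p',x)$ sends a small closed ball about $z$ into itself, because $T_0(p',x)=p'$. A fixed point $p'$ satisfies $T_B(p',x)=z$.

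Lemma 4.1, with belief $x$ and direction $-w$, gives $z(t-\eta)\in\mathcal B(p',B)$ for all small $\eta>0$. By Lemma 3.2(a,d),
$$\beta(z(t-\eta),x)\ge\beta(p',x)-B=\beta(z(t),x).$$
A continuous function with this property at every $t>0$ is non-increasing.

Now let $z_k=T_{\varepsilon_k}(z(1/k),x)$, with $\varepsilon_k>0$ so small that $q(z_k)=q(y)+w/k+o(1/k)$. Then
$$\beta(z_k,x)<\beta(z(1/k),x)\le B_2-B_1.$$
By Lemma 4.1, $\beta(p,z_k)\le B_1$ for large $k$. Hence $\beta(p,x)<B_2$, a contradiction.

Thus $x$ lies on the ray from $y$ through $\mu$. Letting $B_1\to0$ puts $x$ on the ray from $p$ through $\mu$. The continuous path $B\mapsto T_B(p,\mu)$ stops when it reaches $\mu$, so it stays in $[p,\mu]$. □

### 4.2. Tangents

Let $V\subseteq P$ be open and convex. Call a continuous function $b:V\times V\to[0,\infty)$ *admissible* if it is positive off the diagonal, additive along segments, and of the form
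$$b(p,x)=f_p\big(D(p,x)\big).$$
Each $f_p$ is then continuous and strictly increasing, as one sees along rays from $p$. The distances in Example 2.2 are admissible for their respective functions $G$.

LEMMA 4.3. *If the mechanism is straight, then every point of $P$ has a neighborhood $V$ on which $\beta$ is admissible.*

PROOF. Every $x\in[p,\mu]$ equals $T_B(p,\mu)$ for some $B\le\beta(p,\mu)$. By Lemma 3.2(d), $\beta$ is therefore additive along all segments in $P$.

Take a closed ball $K\subset P$ about the given point. By continuity and Lemma 3.2(e), there is a smaller open ball $V$ such that $\mathcal B(p,\beta(p,x))\subset\operatorname{int}K$ for all $p,x\in V$.

Fix distinct $p,x\in V$ and put $B=\beta(p,x)$. For $e\ne0$, let $x(e)$ be the unique point of the ray $p+\mathbb R_+e$ whose margin from $p$ is $B$. We show that $F(e)=D(p,x(e))$ is constant.

For $e$ in a small ball about any $e_0\ne0$, there are fixed $0<t_1<t_2$ with $p+t_je\in P\setminus K$. Straightness gives $T_B(p,p+t_je)=x(e)$. For $e,e'$ in this ball, let $A=s_{x(e)}-s_{x(e')}$. Optimality gives $A(p+t_je)\ge0\ge A(p+t_je')$, and so
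$$0\le A(p+t_je)\le t_j\,\nabla A\cdot(e-e'),\qquad j=1,2.$$
The number $A(p)=F(e')-F(e)$ is a fixed linear combination of these two values. Hence, for a constant $c_0$,
$$|F(e)-F(e')|\le c_0\big(q(x(e))-q(x(e'))\big)\cdot(e-e').$$

Divide $[e,e']$ into $m$ equal parts and sum this inequality over them. The right sides telescope to $1/m$ times the original right side. So $F(e)=F(e')$.

Since $\mathbb R^n\setminus\{0\}$ is connected, $F$ is constant. If $D(p,y)=D(p,x)$, monotonicity along rays now gives $y=x(y-p)$, and so $\beta(p,y)=B$. □

Two tangents from a point to a sphere have equal length. The next lemma gives the graph of $G$ a similar property.

LEMMA 4.4. *Let $b$ be admissible on $V$, and let $f_p^+$ be the upper right Dini derivative of $f_p$. There is a function $N:V\times(\mathbb R^n\setminus\{0\})\to(0,\infty)$, positively homogeneous in its second argument, with $N(x,x-p)=1/f_p^+(D(p,x))$ for distinct $p,x\in V$. For distinct $x,y\in V$,*
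$$N(x,x-p)=N(y,y-p)\quad\text{whenever }p\in V\text{ and }s_x(p)=s_y(p),\tag{5}$$
$$N(x,x-y)\,D(x,y)=N(y,y-x)\,D(y,x).\tag{6}$$
*Moreover, $N(\cdot,v)$ is continuous along every line parallel to $v$.*

PROOF. Allowing the values $0$ and $\infty$ for the moment, define
$$\frac1{N(x,v)}=\limsup_{t\downarrow0}\frac{b(x,x+tv)}{v\cdot\big(q(x+tv)-q(x)\big)}.$$
This $N$ is positively homogeneous. Take $v=x-p$. The numerator is $f_p(D(p,x+tv))-f_p(D(p,x))$. By Eqs. (1) and (2), the increment $D(p,x+tv)-D(p,x)$ is between $1$ and $1+t$ times the denominator. This proves the formula for $N$, and Eq. (5) follows.

The function $s_x-s_y$ equals $D(x,y)$ at $x$ and $-D(y,x)$ at $y$. It therefore vanishes at
$$p=x+\theta(y-x),\qquad\theta=\frac{D(x,y)}{D(x,y)+D(y,x)}.\tag{7}$$
Eq. (5) at this point is Eq. (6).

Consider a line with direction $v$. Apply Eq. (6) with $x$ fixed and $y$ ranging over later points. It shows that if $N(\cdot,v)$ is $0$ or $\infty$ at one point of the line, then it has that value at all of them. Some $f_p^+$ would then be identically $\infty$ or $0$ on an interval. This is impossible for a continuous, strictly increasing function. So $N$ is finite and positive, and Eq. (6) also gives continuity along the line. □

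### 4.3. Main result

THEOREM 4.5 (CLASSIFICATION). *Let $n\ge2$. For a continuous, budget additive mechanism satisfying Assumptions 1–3, the following are equivalent:*

(i) *it reveals directions;*

(ii) *it is straight;*

(iii) *it is a geodesic market.*

PROOF. Lemma 4.2 gives (i)⇒(ii). In a geodesic market, a constrained agent with $B>0$ moves the price to some $x\ne p$, and her belief lies on the ray from $x$ in the direction $x-p$. This gives (iii)⇒(i).

Assume (ii). Define vectors in $\mathbb R^{n+2}$ by
$$X(x)=(1,\ x,\ G(x)),\qquad Y(y)=\big(q(y)\cdot y-G(y),\ -q(y),\ 1\big),$$
so that $D(x,y)=X(x)\cdot Y(y)$. The Quadric Lemma, proved in the next subsection, states that on each neighborhood $V$ from Lemma 4.3,
$$\Gamma X(y)=\lambda(y)Y(y)\tag{8}$$
for a symmetric matrix $\Gamma$ and a positive function $\lambda$.

*Extending to $P$.* Eq. (8) gives $X^\top\Gamma X=0$ on $V$. The derivative of this form in its last coordinate is $2\lambda>0$. By the implicit function theorem, $G$ is real analytic on each such $V$, and hence on $P$.

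Fix one $V$ and its $\Gamma$, and define $\lambda$ on $P$ as the last coordinate of $\Gamma X$. By analyticity, Eq. (8) holds on $P$. Therefore
$$X(x)^\top\Gamma X(y)=\lambda(y)D(x,y)=\lambda(x)D(y,x).\tag{9}$$
Taking $x\in V\setminus\{y\}$ shows that $\lambda(y)>0$ for every $y\in P$.

*Identifying $G$.* Put $\xi_x=(1,x)$. Write the quadratic form of $\Gamma$ at $(\xi,z)$ as
$$\alpha z^2+2z\,l(\xi)-R(\xi),$$
with $l$ linear and $R$ quadratic. Then $\lambda(x)=\alpha G(x)+l(\xi_x)$.

Suppose that $\alpha=0$. Then $l(\xi_x)>0$ and $G(x)=R(\xi_x)/(2l(\xi_x))$. Eq. (9) becomes
$$D(x,y)=\tfrac12\,l(\xi_x)\,R\Big(\frac{\xi_x}{l(\xi_x)}-\frac{\xi_y}{l(\xi_y)}\Big),$$
so $R$ is positive definite on $\ker l$. In suitable linear coordinates $(a_0,a_1)$ with $a_0=l$, the form $R$ is $\|a_1\|^2$ plus $a_0$ times a linear form. Up to an affine term, $G$ is of Euclidean type.

Suppose that $\alpha\ne0$. Add an affine term to $G$, rescale $\Gamma$ by a positive number and rename $R$, so that the form is $\alpha(z^2-R(\xi))$ with $\alpha=\pm1$. Then $G(x)=\alpha\sqrt{R(\xi_x)}$, and Eq. (9) gives
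$$\alpha\Big(\sqrt{R(\xi_x)R(\xi_y)}-R(\xi_x,\xi_y)\Big)>0\qquad(x\ne y).$$
For $x$ near $y$, the Gram determinant of $\xi_x,\xi_y$ under $R$ thus has sign $\alpha$. These pairs span all two-dimensional subspaces containing $\xi_y$. So $R$ is definite, with sign $\alpha$, on the $R$-orthogonal complement of $\xi_y$. Hence $G$ is spherical if $\alpha=1$ and hyperbolic if $\alpha=-1$.

In all cases, the condition in the second column of Example 2.2 holds on $P$. Let $d$ be the corresponding distance.

*Identifying the margin.* Both $\beta$ and $d$ are admissible on $V$. Let $N$ and $N_d$ be their functions from Lemma 4.4.

By Eq. (6), the ratio $N_d/N$ has a single value along each line, for both directions of that line. Two lines meeting at $p\in V$ contain points $x,y\neq p$ near $p$ with $D(p,x)=D(p,y)$. By Eq. (5), their values agree. So $N_d/N$ is a constant $c>0$.

The function $f_p$ belonging to $d$ is $C^1$ away from zero, and a continuous function with zero upper right Dini derivative is constant. It follows that $\beta=cd$ on $V\times V$. The constants agree on overlapping neighborhoods, and additivity along segments extends the identity to $P\times P$.

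Finally, suppose that the condition in the second column failed at a boundary point of $\mathcal M$. Then $d(p,x)\to\infty$ as $x$ approaches that point. In the Euclidean and hyperbolic cases $D(p,x)$ grows faster than linearly in $d(p,x)$, contradicting $D\le\beta=cd$.

Straightness, Lemma 3.2(d) and Theorem 3.1 now identify $(T,u)$ as the geodesic market with rate $c$. □

In a geodesic market, $G$ extends smoothly past the boundary of $\mathcal M$. So a market maker with unbounded $\nabla G$, such as LMSR, is not part of any budget additive mechanism that reveals directions.

### 4.4. Quadric Lemma

LEMMA 4.6 (QUADRIC LEMMA). *If $V$ carries an admissible function, then Eq. (8) holds on $V$ for a symmetric matrix $\Gamma$ and a positive function $\lambda$.*

PROOF. We use the following observation twice, once on a line and once on $V$.

(∗) *Let $W,W'$ be non-empty open sets, and let $h,h'$ be positive functions with $h(x)D(x,y)=h'(y)D(y,x)$ for $x\in W$ and $y\in W'$. Then $Y(y)/h'(y)=\Gamma X(y)$ on $W'$ for some matrix $\Gamma$.*

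Indeed, $G$ is not affine on $W$, so some vectors $X(x_i)$ with $x_i\in W$ form a basis. By hypothesis,
$$X(x_i)\cdot\frac{Y(y)}{h'(y)}=X(y)\cdot\frac{Y(x_i)}{h(x_i)},$$
and the right side is linear in $X(y)$. This proves (∗).

Let $N$ be given by Lemma 4.4, and set $N(x,0)=0$.

*Step 1: $N(x,\cdot)$ is even.* Restrict $G$ to a line with direction $v$. Take open intervals $W,W'$ in $V$, with $W$ preceding $W'$. By Eq. (6), (∗) applies with $h=N(\cdot,-v)$ and $h'=N(\cdot,v)$.

The graph over $W'$ thus satisfies $X^\top\Gamma X=0$. This quadratic form is non-zero, because $X(x)^\top\Gamma X(y)>0$ for all distinct $x,y\in W'$. The conic it defines is non-degenerate, since two lines cannot cover a strictly convex arc.

As $G$ is $C^1$, the arc has no vertical tangent. So $G$ is smooth along the line, with positive second derivative. Consequently $D(x,y)/D(y,x)\to1$ as $y\to x$ along the line. Eq. (6) gives $N(x,-v)=N(x,v)$.

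*Step 2: $N$ is jointly continuous within each plane.* Work in a fixed two-dimensional affine plane. Given $x_0$ and $v_0\ne0$, take a line $\ell$ through $p_0=x_0-t_0v_0$, in a fixed direction not parallel to $v_0$. For small $t_0>0$, there is a point $y_0\in\ell\cap V$ with $D(p_0,y_0)=D(p_0,x_0)$.

For $(x,v)$ near $(x_0,v_0)$, let $p=x-tv$ be the intersection with $\ell$. Let $y\in\ell$ be the point near $y_0$ with $D(p,y)=D(p,x)$. By strict monotonicity along rays, $y$ exists and varies continuously, as do $p$ and $t$. By Eq. (5),
$$N(x,v)=N(y,y-p)/t.$$
The right side is continuous by Lemma 4.4. Homogeneity gives continuity at $v=0$.

*Step 3: $N(x,\cdot)^2$ is a quadratic form.* Stay in the plane, fix $x$ and $v\ne0$, and put $y=x+\varepsilon v$. The points of the plane where $s_x=s_y$ form a line
$$x+\varepsilon(\theta_\varepsilon v+\mathbb Re_\varepsilon),\qquad\|e_\varepsilon\|=1,$$
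with $\theta_\varepsilon$ given by Eq. (7). By Step 1, $\theta_\varepsilon\to1/2$ as $\varepsilon\downarrow0$. Along a subsequence, $e_\varepsilon\to e$. Dividing Eq. (5) by $\varepsilon$ and taking the limit gives
$$N(x,\ v/2+\tau e)=N(x,\ -v/2+\tau e)\qquad\text{for all }\tau\in\mathbb R.$$

The vector $e$ is not parallel to $v$, since otherwise some $\tau$ would make exactly one side zero. By homogeneity and evenness, the linear map that fixes $e$ and negates $v$ preserves $N(x,\cdot)$.

The linear maps of the plane that preserve $N(x,\cdot)$ form a compact group, so they preserve some inner product. For that inner product, the map just found is the orthogonal reflection that negates $v$. Since $v$ was arbitrary, the group is the whole orthogonal group. So $N(x,\cdot)$ is a Euclidean norm on the plane.

This holds for every plane through $x$. By the parallelogram law, $N(x,\cdot)^2$ is a positive definite quadratic form on $\mathbb R^n$. Let $h(x)$ be the square root of its determinant.

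*Step 4: comparing determinants.* For distinct $x,y\in V$, let $H$ be the hyperplane $\{s_x=s_y\}$. It meets $V$ and contains neither $x$ nor $y$. Let $L$ be the linear map with $L(p-x)=p-y$ for $p\in H$.

This map fixes all vectors parallel to $H$. By Eq. (7), it multiplies $y-x$ by $-D(y,x)/D(x,y)$. By Eq. (5), the quadratic forms $N(x,\cdot)^2$ and $N(y,L\,\cdot)^2$ agree on an open cone, and hence everywhere. Taking determinants gives
$$h(x)D(x,y)=h(y)D(y,x).$$

Now (∗), with $W=W'=V$, yields Eq. (8) with $\lambda=1/h$. The expression $X(x)^\top\Gamma X(y)=D(x,y)/h(y)$ is symmetric in $x$ and $y$. The vectors $X(x)$ span $\mathbb R^{n+2}$, so $\Gamma$ is symmetric. □

## 5. PREDICTION MARKETS WITH SET THEORETIC BELIEFS

Following [Devanur et al. n.d.], consider an agent who knows only that the expected payoff vector lies in a non-empty compact convex set $K\subset P$. She chooses a report to maximize the minimum of her contract over $K$. By Section 3, in a budget additive mechanism she solves
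$$\max_{x\in\mathcal B(p,B)}\ \min_{\mu\in K}\ (s_x-s_p)(\mu).$$
Call a solution *$K$-optimal at $(p,B)$*.

The mechanism is *additive for set beliefs* if the following holds for every $K$. Whenever $x$ is $K$-optimal at $(p,B)$ and $y$ is $K$-optimal at $(x,B')$, the price $y$ is $K$-optimal at $(p,B+B')$.

With enough money, the unique $K$-optimal price is the Bregman projection $\pi=\operatorname{argmin}_{\nu\in K}D(\nu,p)$ [Devanur et al. n.d.; Grünwald and Dawid 2004]. We recall why. The first-order condition says that $q(\pi)-q(p)$ is an inner normal of $K$ at $\pi$. So moving to $\pi$ guarantees $D(\pi,p)$, while any other move earns less under the belief $\pi$.

THEOREM 5.1. *Let $n\ge2$. A continuous, budget additive mechanism satisfying Assumptions 1–3 is additive for set beliefs if and only if it is a quadratic geodesic market.*

PROOF. Consider a quadratic geodesic market, in coordinates where $G(x)=\|x\|^2/2$. Let $\pi$ be the Euclidean projection of $p$ onto $K$, and let $x=T_B(p,\pi)$.

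The price $x$ is uniquely optimal for the belief $\pi$. The gradient $x-p$ of its contract is an inner normal of $K$ at $\pi$, so $\pi$ is a worst case for that contract. Hence $x$ is the unique $K$-optimal price. The projection of $x$ onto $K$ is again $\pi$, so additivity for $K$ follows from additivity for $\pi$.

Conversely, assume additivity for set beliefs.

*A constrained agent buys a multiple of the unconstrained bundle.* Fix $p\ne\mu$. Take $B>0$ so small that $\mathcal B(p,B)$ is compact and omits $\mu$, which is possible by Lemma 3.2(e). Put $x=T_B(p,\mu)$, so that $x\ne p$.

Let $K_\varepsilon$ be the closed ball of small radius $\varepsilon$ about $\mu$. Let $x_\varepsilon$ be $K_\varepsilon$-optimal at $(p,B)$. By compactness and Lemma 3.2(b), $x_\varepsilon\to x$ as $\varepsilon\to0$.

Additivity with a large second budget shows that $p$ and $x_\varepsilon$ have the same Bregman projection $\pi_\varepsilon$ onto $K_\varepsilon$. A ball has one normal direction at each boundary point, so $q(p)$, $q(x_\varepsilon)$ and $q(\pi_\varepsilon)$ are collinear. In the limit,
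$$q(p),\ q(x),\ q(\mu)\ \text{ are collinear.}\tag{10}$$

*The mechanism is straight.* By Lemma 3.2(c), every $\mu'\in(x,\mu]$ leads to the same price $x$. Applying (10) to these beliefs puts $q([x,\mu])$ on the line through $q(p)$ and $q(\mu)$. Letting $B\to0$ puts $q([p,\mu])$ on that line too.

Since $q$ is continuous and injective, it maps $[p,\mu]$ onto $[q(p),q(\mu)]$. This holds for all $p$ and $\mu$. Hence three points are collinear if and only if their images under $q$ are.

So (10) says that, for small $B$, the price $T_B(p,\mu)$ lies on the line through $p$ and $\mu$. By additivity, the unit vector from $\mu$ toward $T_B(p,\mu)$ is locally constant to the right of every $B<\beta(p,\mu)$. It is continuous, and therefore constant. Since $D(\mu,T_B(p,\mu))\le D(\mu,p)$, the price stays in $[p,\mu]$.

*The market is quadratic.* By Theorem 4.5, $G$ is smooth, and by Step 1 of Lemma 4.6 its Hessian $H(x)$ is positive definite. The curve $t\mapsto q(x+tv)$ lies on a line, so $\nabla^3G(x)[v,v,\cdot]$ is a multiple of $H(x)v$.

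Thus every point of the connected ellipsoid $v^\top H(x)v=1$ is a critical point of the cubic form $\nabla^3G(x)[v,v,v]$ restricted to it. The form is constant on the ellipsoid and odd, so it is zero. Hence $G$ is quadratic.

Up to an affine term, $G$ is therefore of Euclidean type with $a_0\equiv1$. The identification of the margin in Theorem 4.5 applies to the associated distance $d$, and gives $\beta=cd$. □

## 6. CONCLUSIONS

We studied continuous mechanisms whose only state is the price, under Assumptions 1–3 and in dimension at least two. Budget additivity prevents a constrained trade from revealing the whole belief. The direction can be revealed, and exactly the geodesic markets reveal it. Requiring additivity for set theoretic beliefs leaves only the quadratic ones.

Revelation costs collateral. In a geodesic market, a small trade and its opposite need the same margin to first order. In a complete market with $k$ outcomes, a small purchase of the cheapest security therefore ties up at least about $k-1$ times its worst case loss. By Theorem 4.5, no budget additive mechanism in our class that reveals directions avoids this. Our results do not cover mechanisms that remember more than the price.

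## REFERENCES

ABERNETHY, J., CHEN, Y., AND VAUGHAN, J. W. 2011. An optimization-based framework for automated market-making. In *ACM Conference on Electronic Commerce*. 297–306.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. n.d. Prediction markets with budget constraints and set theoretic beliefs. Manuscript.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. 2015. Budget constraints in prediction markets. In *UAI*. arXiv:1510.02045.

FORTNOW, L. AND SAMI, R. 2012. Multi-outcome and multidimensional market scoring rules. arXiv:1202.1712.

FRIEDMAN, D. 1983. Effective scoring rules for probabilistic forecasts. *Management Science 29*, 447–454.

FRONGILLO, R. AND WAGGONER, B. 2018. An axiomatic study of scoring rule markets. In *ITCS*. arXiv:1709.10065.

GRÜNWALD, P. D. AND DAWID, A. P. 2004. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics 32*, 1367–1433.

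HANSON, R. 2003. Combinatorial information market design. *Information Systems Frontiers 5*, 107–119.

NAU, R. F. 1985. Should scoring rules be "effective"? *Management Science 31*, 527–535.

SEGRE, B. 1955. Ovals in a finite projective plane. *Canadian Journal of Mathematics 7*, 414–416.

SELTEN, R. 1998. Axiomatic characterization of the quadratic scoring rule. *Experimental Economics 1*, 43–61.

VLASOV, L. P. 1961. Chebyshev sets in Banach spaces. *Doklady Akademii Nauk SSSR 141*, 19–20.
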